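\documentclass[11pt,a4paper]{article}

\usepackage[margin=30truemm]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\maximize}{maximize}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EO}{\mathrm{EO}}
\newcommand{\MO}{\mathrm{MO}}
\newcommand{\Mn}{M$^\natural$}

\begin{document}

\title{On maximizing an orthant M$^\natural$-concave $k$-submodular function\\ subject to a matroid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
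\noindent
A monotone function of $k$ disjoint sets is $k$-submodular exactly when it is submodular on every orthant.
Sakaue showed that the greedy algorithm maximizes such a function under a matroid constraint within a factor of $1/2$, and no better constant is possible for all $k$.
For $k=1$, the approximation barrier disappears on the \Mn-concave (gross substitutes) functions, by valuated matroid intersection.
That theory does not cover functions that are \Mn-concave only one orthant at a time, because the union of two solutions need not lie in any orthant.

We prove that the barrier disappears for these functions as well.
For every $k$ and every matroid, a deterministic local search finds a $(1-\varepsilon)$-approximate solution with $(k|E|)^{O(1/\varepsilon^2)}$ oracle calls, where $E$ is the ground set.
The class contains every monotone $k$-submodular function with marginal gains in $\{0,1\}$, and the weighted rank functions of multimatroids.
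We also show that the value of the best labeling of a set is an \Mn-concave function of that set.
This yields a min--max formula and an exact algorithm with $k^M|E|^{O(1)}$ oracle calls, where $M$ is the rank of the matroid.
Exact optimization needs $\Omega(k^M)$ calls, and $(1-\varepsilon)$-approximation needs $k^{\Omega(1/\varepsilon)}$ calls.
\end{abstract}

\section{Introduction}
Let $E$ be a finite set with $n$ elements, and let $[k]:=\{1,\dots,k\}$.
A {\it labeling} is a vector $\xb\in\{0,1,\dots,k\}^E$.
It represents the $k$ disjoint sets $X_i=\{e\mid \xb(e)=i\}$, whose union is denoted by $\supp(\xb)$.
A real function $f$ on labelings is {\it $k$-submodular}~\cite{HK} if
\[
f(\xb)+f(\yb)\ge f(\xb\sqcup\yb)+f(\xb\sqcap\yb)
\]
for all $\xb,\yb$.
Here $\sqcup$ and $\sqcap$ are the coordinatewise maximum and minimum, except that both give $0$ where $\xb$ and $\yb$ carry distinct nonzero labels.
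We write $\xb\preceq\yb$ if $\yb$ agrees with $\xb$ on $\supp(\xb)$, and call $f$ {\it monotone} if this implies $f(\xb)\le f(\yb)$.
Given a monotone $k$-submodular function $f$ with $f(\zeros)=0$ and a matroid $(E,\Fl)$ of rank $M\ge1$, we consider the problem
\begin{equation}\label{problem}
\maximize_{\xb\in\{0,1,\dots,k\}^E}\ f(\xb)\qquad\text{subject to }\ \supp(\xb)\in\Fl .
\end{equation}

The greedy algorithm was shown to be a $1/2$-approximation by Ward and \v{Z}ivn\'y~\cite{WZ} without a constraint, by Ohsaka and Yoshida~\cite{OY} for uniform matroids, and by Sakaue~\cite{Sakaue} for all matroids.
Iwata, Tanigawa and Yoshida~\cite{ITY} obtained the ratio $k/(2k-1)$ without a constraint and proved that $1/2$ is optimal as $k\to\infty$.
Chen~\cite{Chen} recently showed that $k/(2k-1)$ is optimal for each $k\ge2$.
Other recent work concerns non-monotone functions~\cite{Aggarwal,ChenEtAl,WWY}.
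Thus, to do substantially better than the greedy algorithm for large $k$, one has to use more than $k$-submodularity.

For $k=1$, discrete convex analysis supplies the appropriate assumption.
A set function $\varphi:2^E\to\R$ is {\it \Mn-concave}~\cite{MS99} if, for all $X,Y\subseteq E$ and $a\in X\setminus Y$,
\[
\varphi(X)+\varphi(Y)\le\max\Bigl\{\varphi(X-a)+\varphi(Y+a),\ \max_{b\in Y\setminus X}\bigl(\varphi(X-a+b)+\varphi(Y+a-b)\bigr)\Bigr\}.
\]
These functions are submodular.
They include the weighted rank functions of matroids~\cite{Shioura}, and they coincide with the gross substitutes valuations of Kelso and Crawford~\cite{FY,KC}.
Extending the matroid intersection theorem of Edmonds~\cite{Edmonds}, Murota~\cite{Murota96} showed that they can be maximized exactly under a matroid constraint.

We study the corresponding class for general $k$.
For $\lambda\in[k]^E$ and $X\subseteq E$, let $\lambda|X$ be the labeling that equals $\lambda$ on $X$ and is $0$ elsewhere.
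The labelings $\lambda|X$ form the {\it orthant} of $\lambda$, on which $f$ is the set function $f_\lambda(X):=f(\lambda|X)$.
A monotone $f$ is $k$-submodular if and only if every $f_\lambda$ is submodular~\cite{WZ}.
We say that $f$ is {\it orthant \Mn-concave} if every $f_\lambda$ is \Mn-concave.
The following monotone functions have this property.
\begin{description}
\item[(a)] The welfare $\sum_{i\in[k]}\varphi_i(X_i)$ of $k$ agents with monotone \Mn-concave valuations $\varphi_i$.
\item[(b)] Every $k$-submodular function $r$ with $r(\zeros)=0$ and all marginal gains in $\{0,1\}$, since each $r_\lambda$ is then a matroid rank function.
We call these {\it rank functions}.
They include the rank functions of Bouchet's multimatroids~\cite{Bouchet}, and hence of delta-matroids; see~\cite{HK}.
\item[(c)] For a rank function $r$ and nonnegative weights on $E\times[k]$, the maximum weight of a labeling $\yb\preceq\xb$ with $r(\yb)=|\supp(\yb)|$.
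\item[(d)] For a partition of $E$ into blocks, $|\supp(\xb)|$ minus a penalty for each completely labeled block.
The penalty may be any $[0,1]$-valued function of the labels in that block.
\end{description}

Example {\bf (a)} is the restriction of an \Mn-concave function on $2^{E\times[k]}$, so Murota's algorithm solves it.
The other examples need not extend in this way.
For instance, take $E=\{a,b\}$ and $k=2$, and write $a_i$ for ``$a$ has label $i$''.
Let $f(a_1b_1)=2$, and let every other nonzero labeling have value $1$.
This is a rank function.
In a monotone submodular extension, consecutive members of $a_1,b_2,a_2,b_1$ would span each other, which forces $f(a_1b_1)=1$.
On this example the greedy algorithm may return only half of the optimum.

In this paper, we prove that problem~\eqref{problem} has a deterministic polynomial-time approximation scheme whenever $f$ is orthant \Mn-concave, even when $k$ is part of the input.
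More precisely, a labeled base that cannot be improved by changing $L$ of its assignments is optimal up to a factor of $1+O(1/\sqrt L)$.
To our knowledge, the only previous guarantees for this class, and even for {\bf (b)}, were the constant factors known for all $k$-submodular functions.
We also obtain a min--max formula for problem~\eqref{problem} and determine its exact oracle complexity on this class up to a polynomial factor.
A fully polynomial scheme is impossible, because the exponent of $k$ must be $\Omega(1/\varepsilon)$.
Our exponent is $O(1/\varepsilon^2)$ in general, and it is the optimal $O(1/\varepsilon)$ for rank functions.

The closest earlier results are those of Lee, Sviridenko and Vondr\'ak, who proved that local search is an approximation scheme for weighted matroid intersection~\cite{LSV10} and for unweighted matroid matching~\cite{LSV13}.
Their exchange arguments take place in a matroid containing both the current and the optimal solution, and here there is no such matroid.
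We argue with prices instead.
We penalize each changed assignment just enough that small and large modifications of the current solution tie.
A concavity property shows that this critical penalty hardly moves when a set of elements is priced out of the solution and then let back in.
While those elements are absent, we can forbid changes to them at no cost.
Repeating this eliminates all large modifications, so the critical penalty must have been small.

Section~\ref{sec:prelim} collects the facts that we use about \Mn-concave functions.
Section~\ref{sec:best} studies the value of the best labeling and derives the concavity property.
Section~\ref{sec:max} presents the approximation scheme, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We denote the set of bases of $(E,\Fl)$ by $\Bl$ and the optimal value of problem~\eqref{problem} by $\OPT$.
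A labeling is {\it basic} if its support is a base.
By monotonicity, some basic labeling is optimal.
For a vector $w$ and a set $X$, let $w(X):=\sum_{e\in X}w(e)$.
In this section we abbreviate $Y\cup\{a,b\}$ to $Yab$, and similarly for other unions.

Consider the following conditions on $\varphi:2^E\to\R$, where $a,b,c,d$ are distinct elements outside $Y$:
\begin{description}
\item[(L1)] $\varphi(Yab)+\varphi(Y)\le\varphi(Ya)+\varphi(Yb)$,
\item[(L2)] $\varphi(Yab)+\varphi(Yc)\le\max\{\varphi(Yac)+\varphi(Yb),\ \varphi(Ybc)+\varphi(Ya)\}$,
\item[(L3)] $\varphi(Yab)+\varphi(Ycd)\le\max\{\varphi(Yac)+\varphi(Ybd),\ \varphi(Yad)+\varphi(Ybc)\}$.
\end{description}
Taken over all orderings of the elements, each of {\bf (L2)} and {\bf (L3)} says that the maximum of three sums is attained at least twice.

\begin{thm}[\cite{FY,Murota03,MS18,RGP}]\label{thm:known}
A function $\varphi:2^E\to\R$ is \Mn-concave if and only if it satisfies all instances of {\bf (L1)} and {\bf (L2)}.
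In that case the following also hold.
\begin{enumerate}
\item[(i)] The restriction of $\varphi$ to the sets of any fixed size is a valuated matroid. In particular, $\varphi$ satisfies {\bf (L3)}.
\item[(ii)] The sequence $j\mapsto\max\{\varphi(X)\mid |X|=j\}$ is concave.
\item[(iii)] For $T\subseteq E$, the function $X\mapsto\max_{Z\subseteq E\setminus T}\varphi(X\cup Z)$ on $2^T$ is \Mn-concave.
\end{enumerate}
\end{thm}

It is immediate from the definition that \Mn-concavity is preserved by nonnegative scaling, by adding an affine function, by restricting the ground set, and by adding two functions on disjoint ground sets.

The next lemma compares several extensions of one function by a single element.
For matroids it is the classical fact that modular cuts are closed under intersection~\cite{Crapo}.
For valuated matroids it is essentially the tropical convexity of the set of elementary quotients; see~\cite{Frenk}.
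We give a proof of the form that we need.

\begin{lem}\label{lem:one}
Let $u\in E$, and let $\varphi_1,\dots,\varphi_q:2^E\to\R$ be \Mn-concave functions that agree on all sets not containing $u$.
Then $\psi:=\max_i\varphi_i$ is \Mn-concave.
\end{lem}

\begin{proof}
Take an instance of {\bf (L1)}, {\bf (L2)} or {\bf (L3)} with $u\notin Y$.
At most one set on its left-hand side contains $u$.
Hence some $\varphi_i$ agrees with $\psi$ on both sets on that side, and the inequality for $\varphi_i$ implies the one for $\psi$.
It remains to prove {\bf (L1)} and {\bf (L2)} with $Yu$ in place of $Y$, where $u\notin Y$.

Apply {\bf (L2)} at $Y$ to $a,b,u$.
After interchanging $a$ and $b$ if necessary, we have
\[
\psi(Yab)+\psi(Yu)\le\psi(Yua)+\psi(Yb).
\]
Condition {\bf (L1)} at $Yb$ gives $\psi(Yuab)+\psi(Yb)\le\psi(Yab)+\psi(Yub)$.
The sum of these two inequalities is {\bf (L1)} at $Yu$.

For {\bf (L2)}, let $I=\{a,b,c,\circ\}$, where $\circ$ is a dummy symbol that is ignored in the arguments of $\psi$.
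Give the edge $ij$ of the complete graph on $I$ the weight
\[
\psi(Yuij)+Q_i+Q_j,\qquad\text{where } Q_i:=\psi\bigl(Y\cup(I\setminus\{i\})\bigr).
\]
At every vertex, the largest weight of an incident edge is attained at least twice.
At $\circ$, this is {\bf (L3)} at $Y$ for $u,a,b,c$.
At $a$, it is {\bf (L2)} at $Ya$ for $u,b,c$, and the vertices $b,c$ are symmetric to $a$.

The edges of globally maximum weight therefore form a graph with no vertex of degree one.
This graph contains a $4$-cycle or is a triangle.
In the first case, two perfect matchings have maximum weight.
In the second case, every perfect matching consists of an edge of the triangle and an edge at the fourth vertex, so again two perfect matchings have maximum weight.
The weights of the three perfect matchings are the three sums in {\bf (L2)} at $Yu$, each increased by $\sum_{i\in I}Q_i$.
Thus {\bf (L2)} holds at $Yu$.
\end{proof}

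\section{The value of the best labeling}\label{sec:best}
Although the orthants need not fit together into one set function on $E\times[k]$, the labels can be eliminated one element at a time.
Monotonicity is not needed for this.

\begin{thm}\label{thm:best}
Let $f$ be orthant \Mn-concave, and let $K_e\subseteq[k]$ be nonempty for each $e\in E$.
Then
\[
h(X):=\max\{f(\xb)\mid \supp(\xb)=X,\ \xb(e)\in K_e\text{ for all }e\in X\}
\]
is \Mn-concave.
\end{thm}

\begin{proof}
For $U\subseteq E$ and $\lambda\in\prod_{e}K_e$, define $h_{U,\lambda}$ in the same way as $h$, with the extra requirement that $\xb$ agree with $\lambda$ on $X\setminus U$.
We show by induction on $|U|$ that all these functions are \Mn-concave.
For $U=\emptyset$ we have $h_{U,\lambda}=f_\lambda$.
Let $u\notin U$, and let $\lambda^i$ be obtained from $\lambda$ by giving $u$ the label $i$.
The functions $h_{U,\lambda^i}$ with $i\in K_u$ agree on sets not containing $u$, and their maximum is $h_{U+u,\lambda}$.
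Lemma~\ref{lem:one} completes the induction, and $h=h_{E,\lambda}$.
\end{proof}

For a rank function, Theorem~\ref{thm:best} says that the supports of the labelings with $f(\xb)=|\supp(\xb)|$ form a matroid.
When all orthants lie in one matroid on $E\times[k]$, this is a well-known consequence of Rado's theorem~\cite{Rado}.

\begin{cor}\label{cor:exact}
If $f$ is orthant \Mn-concave, then problem~\eqref{problem} satisfies
\[
\OPT=\min_{\pi\in\R^E}\Bigl\{\max_{\xb}\bigl(f(\xb)-\pi(\supp(\xb))\bigr)+\max_{X\in\Fl}\pi(X)\Bigr\},
\]
where $\xb$ ranges over all labelings.
An optimal solution can be found with $k^Mn^{O(1)}$ oracle calls and arithmetic operations.
\end{cor}

\begin{proof}
Take $K_e=[k]$ for all $e$, so that $\OPT=\max_{X\in\Fl}h(X)=\max_{X\in\Bl}h(X)$.
For an \Mn-concave $h$, Murota's intersection theorem~\cite{Murota96,Murota03} states that
\[
\max_{X\in\Fl}h(X)=\min_{\pi}\Bigl\{\max_{X\subseteq E}\bigl(h(X)-\pi(X)\bigr)+\max_{X\in\Fl}\pi(X)\Bigr\}.
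\]
This is the claimed formula.
His algorithm~\cite{Murota96} maximizes a valuated matroid over the bases of another matroid in strongly polynomial time.
We apply it to the restriction of $h$ to sets of size $M$.
Each value of this restriction costs $k^M$ evaluations of $f$.
\end{proof}

We now derive the concavity property on which the approximation scheme rests.
A {\it configuration} is a pair $z=(\xb,B)$ with $B\in\Bl$ and $\supp(\xb)\subseteq B$.
We put $f(z):=f(\xb)$.
The elements of
\[
H(z):=B\setminus\supp(\xb)
\]
are the {\it holes} of $z$.
A hole takes up a place in the base but has no label.
Given a basic labeling $\sv$ with support $S$, the {\it changed set} of $z$ is
\[
C(z):=(S\setminus B)\cup\{e\in S\mid \xb(e)\notin\{0,\sv(e)\}\}.
\]
Thus an element of $S$ is changed if it leaves the base or receives a different label.
Holes do not count as changes.
We identify a basic labeling $\yb$ with the configuration $(\yb,\supp(\yb))$, so that $C(\yb)=\{e\in S\mid\yb(e)\ne\sv(e)\}$.

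\begin{lem}\label{lem:holes}
Let $f$ be orthant \Mn-concave, and let $\sv$ be basic with support $S$.
Let $A\subseteq S$, $T\subseteq E$ and $\alpha,\beta\in\R^E$.
Then
\[
j\ \mapsto\ \max\bigl\{f(z)+\alpha(C(z))+\beta(H(z))\bigm| C(z)\subseteq A,\ |H(z)\cap T|=j\bigr\}
\]
is concave on $\{0,1,\dots,|T\cap S|\}$.
\end{lem}

\begin{proof}
As in the usual reduction of matroid intersection to matroid partition, we assign the unused elements to the dual matroid.
Encode $z=(\xb,B)$ by the labeling with $k+1$ labels that equals $\xb$ on $B$ and $k+1$ on $E\setminus B$.
Its unlabeled elements are exactly the holes.
The expression $\alpha(C(z))+\beta(H(z))$ is a sum of terms that each depend on one coordinate of the encoding.
It therefore extends to a function $\ell$ of all labelings that is affine on every orthant.

Let $\rho$ be the rank function of the dual of $(E,\Fl)$.
For an arbitrary $\yb\in\{0,\dots,k+1\}^E$, let $Z$ be the set of elements with label $k+1$, and let $\yb'$ be obtained by replacing that label with $0$.
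For $\Lambda>0$, define
\[
g(\yb):=f(\yb')+\ell(\yb)+\Lambda\bigl(2\rho(Z)-|Z|-\rho(E)\bigr).
\]
On each orthant, $g$ is an affine function plus two \Mn-concave functions on disjoint ground sets.
Hence $g$ is orthant \Mn-concave.

Put $K_e=\{\sv(e)\}$ for $e\in S\setminus A$ and $K_e=[k+1]$ otherwise.
On configurations, this restriction is equivalent to $C(z)\subseteq A$.
By Theorem~\ref{thm:best} and Theorem~\ref{thm:known}(ii),(iii), the maximum of $g$ over the permitted labelings with exactly $j$ unlabeled elements in $T$ is concave in $j$.

The coefficient of $\Lambda$ is $0$ if $E\setminus Z\in\Bl$, that is, if $\yb$ encodes a configuration.
Otherwise it is at most $-1$.
For every $j\le|T\cap S|$, a permitted configuration is obtained by making $j$ holes in $\sv$ inside $T$.
For sufficiently large $\Lambda$, the maxima of $g$ are therefore the maxima in the statement.
\end{proof}

\section{Maximizing an orthant \Mn-concave function with a matroid constraint}\label{sec:max}
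Let $\MO$ and $\EO$ be the costs of one independence test and one evaluation of $f$.
The main result of this section is the following.

\begin{thm}\label{thm:main}
Let $f$ be monotone and orthant \Mn-concave, and let $0<\varepsilon<1$.
A $(1-\varepsilon)$-approximate solution of problem~\eqref{problem} can be computed deterministically in $(nk+1)^{O(1/\varepsilon^2)}(\MO+\EO)$ time.
\end{thm}

\subsection{Local search algorithm and its complexity analysis}

\begin{algorithm}
\caption{Local search for an orthant \Mn-concave function with a matroid constraint}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE a monotone orthant \Mn-concave function $f$, a matroid $(E,\Fl)$, and $\varepsilon\in(0,1)$.
\ENSURE a basic labeling $\sv$.
\STATE $L\gets\lceil(1440/\varepsilon)^2\rceil$.
\STATE $\sv\gets$ the output of the greedy algorithm of~\cite{Sakaue}.
\WHILE{some basic $\yb$ satisfies $|C(\yb)|\le L$ and $f(\yb)>\bigl(1+\frac{\varepsilon}{4M}\bigr)f(\sv)$}
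\STATE $\sv\gets\yb$.
\ENDWHILE
\RETURN $\sv$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:local}, the changed set is always taken with respect to the current $\sv$.
We have not tried to optimize the constant in Step~1.

By~\cite{Sakaue}, Step~2 takes $O(Mn(\MO+k\EO))$ time and returns a basic labeling with $f(\sv)\ge\OPT/2$.
If this value is $0$, then $\OPT=0$ and the algorithm stops.
Otherwise the value can at most double, so there are $O(M/\varepsilon)$ iterations.
A candidate in Step~3 is specified by at most $L$ elements of $\supp(\sv)$ and equally many new element--label pairs.
There are at most $(M+1)^L(nk+1)^L$ candidates, which gives the running time in Theorem~\ref{thm:main}.

\subsection{Proof for $(1-\varepsilon)$-approximation}
Throughout this subsection, $f$ is monotone and orthant \Mn-concave, and $\sv$ is a basic labeling with support $S$.
We call a strictly positive vector $w\in\R^S$ {\it admissible} if
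\begin{equation}\label{eq:admissible}
f\bigl(\sv|(S\setminus T)\bigr)\ge f(\sv)-w(T)\qquad\text{for all }T\subseteq S .
\end{equation}
Fix an admissible $w$.
For an integer $m$ and a real number $\delta$, let $P(m,\delta)$ be the statement
\[
f(z)-f(\sv)\le\delta\,w(C(z))\qquad\text{for every configuration $z$ with $|C(z)|\le m$}.
\]
The key step is that $m$ can be doubled with only a small increase in $\delta$.

\begin{lem}\label{lem:double}
For $m\ge16$, the statement $P(m,\delta)$ implies $P(2m,\ \delta+104/\sqrt m)$.
\end{lem}

\begin{proof}
For a configuration $z$, define
\[
t(z):=|C(z)|,\qquad g(z):=f(z)-f(\sv)-\delta\,w(C(z)).
\]
Call $z$ {\it near} if $t(z)\le m$ and {\it far} otherwise.
By assumption, $g(z)\le0$ for every near $z$.
Fix a far configuration $z_0$ with $t(z_0)\le2m$, and let $D:=C(z_0)$.
We must show that $g(z_0)\le104\,w(D)/\sqrt m$.
Put
\[
W:=\frac{w(D)}{m},\qquad j:=\lceil\sqrt m\,\rceil,\qquad \tau:=\frac{2jW}{m}.
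\]
Then $4\le j\le 2\sqrt m\le m$ and $0<\tau\le4W/\sqrt m$.

\medskip\noindent{\it Step 1: the critical penalty.}
Fix a set $T\subseteq D$ with
\begin{equation}\label{eq:T}
|T|=j,\qquad w(T)\le jW,
\end{equation}
and let $p(z):=|T\setminus H(z)|$.
For $A\subseteq D$, an {\it $A$-configuration} is a configuration with $C(z)\subseteq A$.
Given a price $c\ge0$ and a penalty $\theta\ge\tau$, consider maximizing
\begin{equation}\label{eq:objective}
g(z)-c\,p(z)-\theta\,t(z)
\end{equation}
over all $A$-configurations.
Let $\theta_A(c)$ be the least $\theta\ge\tau$ for which some maximizer is near.
Explicitly,
\begin{equation}\label{eq:critical}
\theta_A(c)=\max\Biggl\{\tau,\ \max_{y\text{ far}}\ \min_{z\text{ near}}\ \frac{g(y)-g(z)-c\,(p(y)-p(z))}{t(y)-t(z)}\Biggr\},
\end{equation}
where $y,z$ range over $A$-configurations.
If none of them is far, the value is $\tau$.
Thus $\theta_A$ is continuous and piecewise affine, with finitely many pieces.
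The number $\theta_A(0)$ does not depend on $T$.

By a {\it maximizer at $c$} we mean an $A$-configuration that maximizes~\eqref{eq:objective} for $\theta=\theta_A(c)$.
These have three properties.
\begin{enumerate}
\item[(i)] If $\theta_A(c)>\tau$, there are both near and far maximizers at $c$.
Indeed, some maximizer is near by definition, and a configuration $y$ attaining the inner maximum in~\eqref{eq:critical} is at least as good as every near one.
\item[(ii)] The values of $p$ on the maximizers at $c$ form an interval of integers.
This follows from Lemma~\ref{lem:holes}, since a concave sequence attains its maximum on an interval.
\item[(iii)] Every near maximizer $z$ at $c$ satisfies $c\,p(z)\le jW$ and $t(z)\le m/2$.
\end{enumerate}
To prove (iii), compare $z$ with the configuration $(\sv|(S\setminus T),S)$.
The latter has $p=t=0$, and its value is at least $-jW$ by~\eqref{eq:admissible} and~\eqref{eq:T}.
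As $g(z)\le0$, we obtain $c\,p(z)+\theta_A(c)\,t(z)\le jW$.
Both bounds follow, because $\theta_A(c)\ge\tau$ and $jW/\tau=m/2$.

\medskip\noindent{\it Step 2: the critical penalty moves slowly.}
We claim that, for every $A\subseteq D$ and all $c,c'\ge0$,
\begin{equation}\label{eq:lipschitz}
|\theta_A(c)-\theta_A(c')|\le\frac2m\,|c-c'|.
\end{equation}
It suffices to consider an open interval on which $\theta_A$ is affine with slope $\sigma\ne0$.
On this interval $\theta_A>\tau$.
For each $A$-configuration $z$, the function
\[
c\ \mapsto\ g(z)-c\,p(z)-\theta_A(c)\,t(z)
\]
is affine on the interval.
There are finitely many such functions, so we can choose a point $c$ at which no two distinct ones have the same value.
All maximizers at this $c$ then give the same function.
In particular, $p(z)+\sigma\,t(z)$ is the same for all of them.

Since $\sigma\ne0$, whether a maximizer is near or far is determined by its value of $p$.
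By (i) and (ii), there are a far maximizer $y$ and a near maximizer $z$ with $|p(y)-p(z)|=1$.
By (iii), $t(y)-t(z)>m/2$.
Hence
\[
|\sigma|=\frac1{t(y)-t(z)}<\frac2m,
\]
which proves~\eqref{eq:lipschitz}.

\medskip\noindent{\it Step 3: forbidding changes.}
We claim that every $A\subseteq D$ with $|A|>m$ has a subset $A'$ such that
\begin{equation}\label{eq:round}
|A'|\le|A|-\frac j2,\qquad \theta_{A'}(0)\ge\theta_A(0)-\frac{16W}{m}.
\end{equation}
Let $T$ consist of $j$ elements of $A$ of smallest weight.
Then $w(T)\le j\,w(A)/|A|\le jW$, so~\eqref{eq:T} holds.
We use this $T$ to define both $\theta_A$ and $\theta_{A'}$.
Put $b:=4W$.
We first find $A'\subseteq A$ of the required size with
\begin{equation}\label{eq:atb}
\theta_{A'}(b)\ge\theta_A(b).
\end{equation}
If $\theta_A(b)=\tau$, take $A':=A\setminus T$.

Suppose that $\theta_A(b)>\tau$.
Let $p_0$ be the largest value of $p$ on a near maximizer at $b$.
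By (iii), $p_0\le j/4$.
By (i), a far maximizer exists.
If its value of $p$ exceeds $p_0$, then (ii) gives a maximizer with $p=p_0+1$, and that maximizer is far.
In either case there is a far maximizer $y$ with
\[
p(y)\le\frac j4+1\le\frac j2 .
\]
So $y$ has at least $j/2$ holes in $T$.
Let $A':=A\setminus(H(y)\cap T)$.
Holes are not changes, so $y$ is an $A'$-configuration.
For $c=b$ and any $\theta<\theta_A(b)$, the value~\eqref{eq:objective} of $y$ is strictly larger than that of every near $A$-configuration.
This includes every near $A'$-configuration, which proves~\eqref{eq:atb}.

Applying~\eqref{eq:lipschitz} to $A'$ and to $A$, we get
\[
\theta_{A'}(0)\ge\theta_{A'}(b)-\frac{8W}{m}\ge\theta_A(b)-\frac{8W}{m}\ge\theta_A(0)-\frac{16W}{m}.
\]
This proves~\eqref{eq:round}.

\medskip\noindent{\it Step 4: iteration.}
Start with $A=D$ and apply Step~3 until $|A|\le m$.
Since $|D|\le2m$, this takes at most $\lceil2m/j\rceil\le3m/j$ rounds.
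For the final set $A$ there is no far $A$-configuration, so $\theta_A(0)=\tau$.
Therefore
\[
\theta_D(0)\le\tau+\frac{3m}{j}\cdot\frac{16W}{m}\le\frac{52W}{\sqrt m}.
\]
For $A=D$, $c=0$ and $\theta=\theta_D(0)$, the maximum of~\eqref{eq:objective} is attained by a near configuration, so it is at most $0$.
As $z_0$ is a $D$-configuration,
\[
g(z_0)\le\theta_D(0)\,t(z_0)\le\frac{52W}{\sqrt m}\cdot2m=\frac{104\,w(D)}{\sqrt m}.\qedhere
\]
\end{proof}

Summing over all scales turns local optimality into approximate global optimality.

\begin{thm}\label{thm:localglobal}
Let $L\ge16$ and $\delta\ge0$, and let $w$ be admissible.
Suppose that
\[
f(\yb)-f(\sv)\le\delta\,w(C(\yb))
\]
for every basic $\yb$ with $|C(\yb)|\le L$.
Then every basic $\yb$ satisfies
\[
f(\yb)-f(\sv)\le\Bigl(\delta+\frac{360}{\sqrt L}\Bigr)w(C(\yb)).
\]
\end{thm}

\begin{proof}
Given a configuration $z$, fill its holes in $S$ with the labels of $\sv$, and fill its other holes arbitrarily.
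This gives a basic labeling $\yb$ with $C(\yb)=C(z)$ and $f(\yb)\ge f(z)$.
Hence $P(L,\delta)$ holds.
Apply Lemma~\ref{lem:double} with $m=L,2L,4L,\dots$ until the bound on the size of the changed set is at least $M$.
The total increase of $\delta$ is less than
\[
\frac{104}{\sqrt L}\sum_{i\ge0}2^{-i/2}<\frac{360}{\sqrt L}.\qedhere
\]
\end{proof}

To apply the theorem, order $S$ as $e_1,\dots,e_M$ and put
\[
w_0(e_i):=f(\sv|\{e_1,\dots,e_i\})-f(\sv|\{e_1,\dots,e_{i-1}\}).
\]
Then $w_0\ge0$ and $w_0(S)=f(\sv)$.
Submodularity on an orthant containing $\sv$ gives $f(\sv|X)\ge w_0(X)$ for all $X\subseteq S$.
Hence adding any positive constant to each entry of $w_0$ gives an admissible vector.
Taking $\delta=0$ and letting that constant tend to $0$, we see that
\begin{equation}\label{eq:locality}
\OPT\le\Bigl(1+\frac{360}{\sqrt L}\Bigr)f(\sv)
\end{equation}
whenever no basic $\yb$ with $|C(\yb)|\le L$ is better than $\sv$.

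\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sv$ be the output of Algorithm~\ref{alg:local}.
We may assume that $f(\sv)>0$.
Put $w(e):=w_0(e)+f(\sv)/M$.
Then $w$ is admissible and $w(S)=2f(\sv)$.
If $\yb$ is basic and $1\le|C(\yb)|\le L$, the stopping rule gives
\[
f(\yb)-f(\sv)\le\frac{\varepsilon}{4M}f(\sv)\le\frac\varepsilon4\,w(C(\yb)).
\]
If $C(\yb)=\emptyset$, then $\yb=\sv$.
So Theorem~\ref{thm:localglobal} applies with $\delta=\varepsilon/4$, and $360/\sqrt L\le\varepsilon/4$.
Taking $\yb$ to be optimal, we obtain
\[
\OPT-f(\sv)\le\frac\varepsilon2\,w(S)=\varepsilon f(\sv)\le\varepsilon\,\OPT.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} extends to non-monotone orthant \Mn-concave functions with $f(\zeros)\ge0$.
Put $\hat f(\xb):=\max_{\yb\preceq\xb}f(\yb)$.
On each orthant, $\hat f$ is the convolution of $f_\lambda$ with the zero function, so it is \Mn-concave.
The maximum defining $\hat f(\xb)$ is an unconstrained \Mn-concave maximization, which is solvable in polynomial time; see~\cite{Murota03} for both facts.
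Since $\Fl$ is closed under taking subsets, $f$ and $\hat f$ have the same optimal value.
It remains to run Algorithm~\ref{alg:local} on the monotone function $\hat f-f(\zeros)$ and return a maximizer in the definition of $\hat f(\sv)$.

\subsection{A smaller exponent for rank functions}
For rank functions, one application of Lemma~\ref{lem:holes} suffices.
It gives an analogue of the bounds on shortest augmenting paths due to Hopcroft and Karp~\cite{HopKarp} and Cunningham~\cite{Cunningham}.

\begin{thm}\label{thm:rank}
If $f$ is a rank function, a $(1-\varepsilon)$-approximate solution of problem~\eqref{problem} can be computed deterministically in $(nk+1)^{O(1/\varepsilon)}(\MO+\EO)$ time.
\end{thm}

\begin{proof}
Call a feasible labeling $\xb$ {\it independent} if $f(\xb)=|\supp(\xb)|$.
Each orthant is a matroid, so some optimal labeling is independent.
Let $\xb$ be independent, with support $I$ of size $i<\OPT$, and put $d:=\OPT-i$.
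We show that there is an independent labeling of value $i+1$ that disagrees with $\xb$ on at most $i/d$ elements of $I$.

Extend $\xb$ to a basic labeling $\sv$ with support $S$.
For a configuration $z$, the number of disagreements on $I$ is
\[
u(z):=|C(z)\cap I|+|H(z)\cap I|.
\]
Let $V(q)$ be the maximum of $f(z)-u(z)/(i+1)$ over the configurations with $q$ labeled elements, that is, with $M-q$ holes.
By Lemma~\ref{lem:holes} with $A=S$ and $T=E$, the sequence $V$ is concave.
We have $V(i)\ge i$ and $V(i+d)\ge i+d-i/(i+1)$.
Hence
\[
V(i+1)\ge i+1-\frac{i}{d\,(i+1)}>i .
\]
Since $f$ is integer-valued, a configuration $z$ attaining $V(i+1)$ has $f(z)=i+1$.
The same inequality then gives $u(z)\le i/d$, as claimed.

If $i<(1-\varepsilon)\OPT$, then $i/d<1/\varepsilon$.
It therefore suffices to start from $\zeros$ and repeatedly search for an augmentation that alters at most $\lfloor1/\varepsilon\rfloor$ existing assignments.
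There are at most $M$ augmentations, and each search examines $(nk+1)^{O(1/\varepsilon)}$ labelings.
\end{proof}

\section{Lower bounds}\label{sec:lower}
For $k\ge2$, exact optimization in polynomial time is impossible even without a constraint.
The proof is the standard one of hiding a single good solution.

\begin{thm}\label{thm:lower}
Let $k\ge2$, and consider rank functions on the free matroid with $M$ elements.
Any randomized algorithm that finds an optimal solution with probability at least $1/2$ needs at least $k^M/2-1$ evaluations in the worst case.
For $0<\varepsilon<1$ and $M=\lceil1/\varepsilon\rceil-1$, the same bound holds for finding a $(1-\varepsilon)$-approximate solution.
\end{thm}

\begin{proof}
Let $r(\xb):=\min\{|\supp(\xb)|,M-1\}$.
For $\lambda\in[k]^E$, let $r^\lambda$ agree with $r$ except that $r^\lambda(\lambda)=M$.
On every orthant, $r^\lambda$ is the rank function of a uniform matroid.

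Fix the random choices of an algorithm that makes at most $q$ evaluations, and run it on $r$.
Its queries and its output contain at most $q+1$ labelings.
For every other $\lambda$, the run on $r^\lambda$ is identical and returns a solution of value at most $M-1$.
For uniformly random $\lambda$, the probability of success is therefore at most $(q+1)/k^M$.
Finally, if $M<1/\varepsilon$, then $(1-\varepsilon)M>M-1$, so only $\lambda$ is $(1-\varepsilon)$-approximate.
\end{proof}

Thus Corollary~\ref{cor:exact} is optimal up to a polynomial factor in $n$, and the exponent in Theorem~\ref{thm:rank} is optimal up to a constant factor.

The approximation scheme also cannot be extended to sums of orthant \Mn-concave functions, unless $\mathrm{P}=\mathrm{NP}$.
Take a Label Cover instance with variable set $E$, alphabet $[k]$ and $N$ constraints.
For a constraint on $u,v$, let $f_{uv}(\xb)$ be $0$ if neither variable is labeled, $2$ if both are labeled and satisfy the constraint, and $1$ otherwise.
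Each $f_{uv}$ is a rank function.
On a complete labeling, their sum equals $N$ plus the number of satisfied constraints.
For every $\eta>0$ there is a $k$ for which it is NP-hard to distinguish satisfiable instances from those in which at most $\eta N$ constraints can be satisfied~\cite{Raz}.
Hence the ratio $1/2$ of~\cite{Sakaue} is asymptotically optimal already for explicit sums of rank functions of two variables each.

\section{Conclusions}\label{sec:conclusion}
When submodularity on each orthant is strengthened to \Mn-concavity, the best possible approximation ratio for problem~\eqref{problem} rises from $1/2$ to $1-\varepsilon$.
This holds although the orthants need not have a common extension and exact optimization takes exponentially many queries.
The min--max theorem of matroid intersection also carries over.

One gap remains.
The best exponent of an approximation scheme for the whole class lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$, and we do not know whether the error term in~\eqref{eq:locality} can be reduced to $O(1/L)$.

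\begin{thebibliography}{99}
\small
\bibitem{Aggarwal} V.~Aggarwal. Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049, 2026.
\bibitem{Bouchet} A.~Bouchet. Multimatroids I. Coverings by independent sets. {\it SIAM J. Discrete Math.}, 10:626--646, 1997.
\bibitem{Chen} S.~Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.
\bibitem{ChenEtAl} S.~Chen, S.~Chen, S.~Gao, Z.~Jiang, C.~Wang, and W.~Yang. Beyond 1/3-approximation: Random greedy for constrained $k$-submodular maximization. arXiv:2609.15677, 2026.
\bibitem{Crapo} H.~H. Crapo. Single-element extensions of matroids. {\it J. Res. Nat. Bur. Standards}, 69B:55--65, 1965.
\bibitem{Cunningham} W.~H. Cunningham. Improved bounds for matroid partition and intersection algorithms. {\it SIAM J. Comput.}, 15:948--957, 1986.
\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In {\it Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.
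\bibitem{Frenk} B.~Frenk. {\it Tropical Varieties, Maps and Gossip}. PhD thesis, Eindhoven University of Technology, 2013.
\bibitem{FY} S.~Fujishige and Z.~Yang. A note on Kelso and Crawford's gross substitutes condition. {\it Math. Oper. Res.}, 28:463--469, 2003.
\bibitem{HopKarp} J.~E. Hopcroft and R.~M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. {\it SIAM J. Comput.}, 2:225--231, 1973.
\bibitem{HK} A.~Huber and V.~Kolmogorov. Towards minimizing $k$-submodular functions. In {\it Proc. ISCO}, pages 451--462, 2012.
\bibitem{ITY} S.~Iwata, S.~Tanigawa, and Y.~Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In {\it Proc. SODA}, pages 404--413, 2016.
\bibitem{KC} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. {\it Econometrica}, 50:1483--1504, 1982.
\bibitem{LSV10} J.~Lee, M.~Sviridenko, and J.~Vondr\'ak. Submodular maximization over multiple matroids via generalized exchange properties. {\it Math. Oper. Res.}, 35:795--806, 2010.
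\bibitem{LSV13} J.~Lee, M.~Sviridenko, and J.~Vondr\'ak. Matroid matching: The power of local search. {\it SIAM J. Comput.}, 42:357--379, 2013.
\bibitem{Murota96} K.~Murota. Valuated matroid intersection, I: Optimality criteria; II: Algorithms. {\it SIAM J. Discrete Math.}, 9:545--561 and 562--576, 1996.
\bibitem{Murota03} K.~Murota. {\it Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MS99} K.~Murota and A.~Shioura. M-convex function on generalized polymatroid. {\it Math. Oper. Res.}, 24:95--105, 1999.
\bibitem{MS18} K.~Murota and A.~Shioura. Simpler exchange axioms for M-concave functions on generalized polymatroids. {\it Japan J. Indust. Appl. Math.}, 35:235--259, 2018.
\bibitem{OY} N.~Ohsaka and Y.~Yoshida. Monotone $k$-submodular function maximization with size constraints. In {\it Proc. NIPS}, pages 694--702, 2015.
\bibitem{Rado} R.~Rado. A theorem on independence relations. {\it Quart. J. Math.}, 13:83--89, 1942.
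\bibitem{Raz} R.~Raz. A parallel repetition theorem. {\it SIAM J. Comput.}, 27:763--803, 1998.
\bibitem{RGP} H.~Reijnierse, A.~van Gellekom, and J.~A.~M. Potters. Verifying gross substitutability. {\it Econom. Theory}, 20:767--776, 2002.
\bibitem{Sakaue} S.~Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. {\it Discrete Optim.}, 23:105--113, 2017. arXiv:1607.07957.
\bibitem{Shioura} A.~Shioura. Matroid rank functions and discrete concavity. {\it Japan J. Indust. Appl. Math.}, 29:535--546, 2012.
\bibitem{WWY} Z.~Wang, Y.~Wang, and W.~Yang. An analytic 0.48-approximation for non-monotone $k$-submodular maximization under a matroid constraint. arXiv:2610.20140, 2026.
\bibitem{WZ} J.~Ward and S.~\v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. {\it ACM Trans. Algorithms}, 12(4), Article 47, 2016.
\end{thebibliography}

\end{document}
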